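\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\thesection}{\Roman{section}}

\title{\bf Convex Relaxation of Bilinear Matrix Inequalities:\\ Global Approximation in Subexponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the global minimization of a linear function over a Euclidean ball under a bilinear matrix inequality (BMI) of order $m$ in $n$ real variables. Existing guarantees for penalized relaxations need an initial point near the feasible set, and exhaustive search takes time exponential in $n$. We prove that a single convex relaxation of size $\exp(n^{2/3}\operatorname{polylog}(mn))$ solves the problem to any fixed accuracy, with no initial point. Constraint violation is measured relative to the spectral norm of a Gram matrix of the BMI. If one global minimizer satisfies a quantitative constraint qualification, the recovered point is strictly feasible and nearly globally optimal. The main tool is a de Finetti theorem for real variables: the low-degree moments of any solution of the moment relaxation of order $O(n^{2/3}\log n)$ on the sphere are close in trace norm to those of a normalized mixture of Gaussians. Previous general bounds for real variables required an order proportional to $n$.
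\end{abstract}

\section{Introduction}
Many control specifications are linear matrix inequalities once the controller is fixed, and they can then be checked efficiently \cite{boyd}. When the controller and its Lyapunov certificate are sought together, their products lead to bilinear matrix inequalities (BMIs) \cite{safonov}. The resulting problems are NP-hard \cite{toker}. This leaves the question of how much a convex relaxation can save over exhaustive search.

In \cite{kzm}, Kheirandishfard, Zohrizadeh, and Madani show that penalized semidefinite, second-order cone, and parabolic relaxations return a feasible point when they are centered at a regular point near the feasible set. Finding such a point is left to the user. In \cite{goh,fukuda}, global optimality is obtained by branch-and-bound, whose worst-case bounds are exponential in the number of branching variables. The algebraic method of \cite{gp} handles a BMI of order $m$ in $(m+n)^{O(m^2)}$ operations. In \cite{hl,sh}, Lasserre's hierarchy \cite{lasserre} is extended to matrix inequalities and shown to converge. However, even for a single form on the real sphere, the general convergence bounds reach a fixed accuracy only at an order proportional to $n$ \cite{reznick,dw,ff}. At that order the relaxation is as large as a grid of the ball. For $m\geq n$, we know of no earlier general bound below $2^{\Omega(n)}$, even at fixed accuracy.

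The closest results come from quantum information. In \cite{bks}, order about $\sqrt n$ is shown to suffice for approximately finding a rank-one matrix in a subspace. Further special objectives are treated in \cite{jwx2}, and scalar Hermitian constraints in \cite{gay}. In \cite{jwx}, Jeronimo, Wu, and Xu prove that order $O(\sqrt n)$ suffices for every Hermitian form of fixed degree with a bounded Gram matrix. Their theorem produces \emph{complex} points. A complex point $a+\mathrm{i}b$ gives the lifted real matrix $aa^\top+bb^\top$, which has rank two, so it does not yield a solution of a real BMI.

Our main result is that the moment relaxation of order $n^{2/3}\operatorname{polylog}(mn)$ solves a real BMI problem of any order $m$ to fixed accuracy. A solution is recovered by a random reweighting followed by one Gaussian sample. Our second result is the de Finetti theorem behind this rounding. It applies to every real form with a bounded Gram matrix. Its exponent $2/3$ is larger than the exponent $1/2$ known for Hermitian forms, and its proof is different.

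Several ingredients are borrowed. Conditioning until low moments stabilize goes back to \cite{brs,bh}, and the bound on the conditional covariance is a discrete version of one in \cite{eldan}. We use Stein's interpolation \cite{gotze} and $U$-statistics \cite{hoeffding}. The fact that about $\sqrt n$ samples estimate a bounded quadratic form appears in \cite{gps}. Our conversion of a matrix inequality into a scalar test follows the idea of the quantum OR lemma \cite{aaronson,hlm}. The new step is Lemma~\ref{lm:affine}: after about $n^{2/3}$ reweightings, the vector field in Stein's identity is nearly affine, so the identity involves only first and second moments.

\subsection*{Notation}
The Euclidean norm is $|\cdot|$. The spectral, Frobenius, and trace norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$. The Frobenius norm is also used for tensors, and $\langle\cdot,\cdot\rangle$ is its inner product. We write $D^jf$ for the tensor of $j$-th derivatives of $f$. For a symmetric matrix $M$ acting on $(\R^d)^{\otimes k}$, we put $f_M(z)=\langle z^{\otimes k},Mz^{\otimes k}\rangle$. The letters $C_1$ and $C_2$ denote sufficiently large absolute constants.

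\section{Problem Formulation}
We consider the problem of \cite{kzm} on a ball, which is scaled to have unit radius:
\begin{equation}\label{eq:bmi}
\underset{x\in\R^n}{\text{minimize}}\quad c^\top x\qquad\text{subject to}\quad P(x)\preceq0,\quad |x|\leq1.
\end{equation}
Here
\[
P(x)=F_0+\sum_{i=1}^n x_iK_i+\sum_{i,j=1}^n x_ix_jL_{ij}
\]
is not identically zero, its coefficients are real symmetric $m\times m$ matrices, and $L_{ij}=L_{ji}$. Several constraints are combined as diagonal blocks. Thus \eqref{eq:bmi} includes quadratically constrained programs with any number of constraints.

\section{Preliminaries}
The first definition gives the scale on which violations are measured.

\begin{definition}[Gram Norm]
Let $\tilde x=(1,x)$. A symmetric matrix $\Gamma$ is a Gram matrix of $P$ if
\[
P(x)=(\tilde x\otimes I_m)^\top\,\Gamma\,(\tilde x\otimes I_m)\qquad\text{for all }x.
\]
The Gram norm $\|P\|_{\rm G}$ is the least value of $\|\Gamma\|$ over all Gram matrices.
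\end{definition}

The block matrix formed from $F_0$, $K_i/2$, and $L_{ij}$ is one Gram matrix, and the best one is found by a semidefinite program. The Gram norm is an upper bound on the pencil norm $\|p\|_2$ of \cite{kzm}. For a block diagonal constraint it is the largest Gram norm of a block, so it does not grow with the number of constraints.

The next definition recalls the measure of regularity introduced in \cite{kzm}.

\begin{definition}[G-MFCQ Function]
For $x\in\R^n$, let
\[
s(x)=\max_{|b|=1}\ \lambda_{\min}\Big(-\sum_i b_i\Big(K_i+2\sum_jx_jL_{ij}\Big)\Big).
\]
\end{definition}

\begin{definition}[Moment Functional]
A moment functional of order $r$ on the unit sphere of $\R^d$ is a linear functional $\Lc$ on polynomials of degree at most $2r$ such that $\Lc(1)=1$, $\Lc(h^2)\geq0$ whenever $\deg h\leq r$, and $\Lc(h)=0$ whenever $h$ vanishes on the sphere. It acts entrywise on vectors and matrices.
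\end{definition}

\section{Convex Relaxation}
Add a slack variable, so that $y=(x,x_{n+1})$ lies on the unit sphere of $\R^{n+1}$. The moment relaxation of order $r$ of \eqref{eq:bmi}, in the form of \cite{hl}, is
\begin{equation}\label{eq:relax}
\begin{aligned}
&\text{minimize}&&\Lc(c^\top x)\\
&\text{subject to}&&\Lc\text{ is a moment functional of order $r$ in }y,\\
&&&\Lc\big(w^\top P(x)w\big)\leq0\quad\text{for all }w\in\R[y]^m\text{ with }\deg w\leq r-1.
\end{aligned}
\end{equation}
This is a semidefinite program with matrices of order at most $m(n+2)^r$. Evaluation at a feasible point of \eqref{eq:bmi} is feasible for \eqref{eq:relax}. Hence the optimal value of \eqref{eq:relax} is a lower bound on that of \eqref{eq:bmi}, and infeasibility of \eqref{eq:relax} certifies infeasibility of \eqref{eq:bmi}. When running times are stated, the cost of a semidefinite program is counted as polynomial in its size.

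\section{Reweighted Convex Relaxation}
The penalty of \cite{kzm} draws a relaxation toward a given point. Without such a point, we multiply the relaxed solution by random nonnegative weights. For $e\in\{-1,1\}^d$, define
\[
\ell_e(z)=2^{-d-1}(1+e^\top z)^2 .
\]
These weights sum to one on the unit sphere of $\R^d$. Given an integer $N$ and a moment functional $\Lc$ in $z$ of order at least $3N$, the \emph{rounding procedure} is as follows.
\begin{enumerate}
\item Put $\Lc_0=\Lc$. For $i=0,1,\dots$, draw $e_{i+1}=e$ with probability $\Lc_i(\ell_e)$, and put $\Lc_{i+1}(h)=\Lc_i(\ell_eh)/\Lc_i(\ell_e)$.
\item Stop at an independent, uniformly random time $t\in\{0,\dots,N-1\}$, and compute
\[
\mu_t=\Lc_t(z),\qquad X_t=\Lc_t(zz^\top),\qquad H_t=X_t-\mu_t\mu_t^\top .
\]
\item Draw a Gaussian vector $v$ with mean $\mu_t$ and covariance $H_t$, and put $\hat z=v/|v|$.
\end{enumerate}
Here $H_t\succeq0$ and $|\mu_t|^2+\tr H_t=1$, so $v\neq0$ almost surely. The probabilities in Step~1 are quadratic in $e$, so the signs can be drawn one at a time from explicit marginals.

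The first theorem states that this procedure reproduces the moments of $\Lc$ at a sublinear order.

\begin{theorem}\label{thm:moments}
Let $d\geq3$, $k\geq1$, $\varepsilon\in(0,1]$, and $N\geq C_1k^7\varepsilon^{-4}d^{2/3}\ln d$. For every moment functional $\Lc$ of order at least $3N$ on the unit sphere of $\R^d$,
\[
\big\|\Lc\big((zz^\top)^{\otimes k}\big)-\E\,(\hat z\hat z^\top)^{\otimes k}\big\|_1\leq\varepsilon .
\]
In particular, the moment relaxation of order $3N$ computes the maximum of every form $f_M$ on the real sphere within $\varepsilon\|M\|$.
\end{theorem}
\begin{proof}
The argument is given in the Appendix.
\end{proof}

To round a feasible solution of \eqref{eq:relax}, take $d=n+2$ and regard $\Lc$ as a moment functional in $z=(1,y)/\sqrt2$. The Gaussian vector of Step~3 then has the form $v=(1,x',x'_{n+1})/\sqrt2$. The \emph{rounded point} $\hat x$ is the projection of $x'$ onto the unit ball. The next theorem is our main result.

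\begin{theorem}\label{thm:main}
Let $\varepsilon\in(0,1/2]$, and assume that
\[
N\geq C_2\,\varepsilon^{-25}\ln^7(m/\varepsilon)\;n^{2/3}\ln(n+2),\qquad r\geq3N .
\]
For every feasible solution $\Lc$ of \eqref{eq:relax}, with probability at least $\varepsilon/5$ the rounded point satisfies
\[
P(\hat x)\preceq\varepsilon\|P\|_{\rm G}\,I\qquad\text{and}\qquad c^\top\hat x\leq\Lc(c^\top x)+\varepsilon|c| .
\]
\end{theorem}
\begin{proof}
The argument is given in the Appendix.
\end{proof}

Both inequalities can be checked, so the rounding can be repeated until they hold. Consequently, in expected time
\begin{equation}\label{eq:time}
\exp\Big(n^{2/3}\,\big(\varepsilon^{-1}\ln(3mn)\big)^{O(1)}\Big),
\end{equation}
one either certifies that \eqref{eq:bmi} is infeasible, or finds a point with relative violation at most $\varepsilon$ whose cost exceeds the global optimum by at most $\varepsilon|c|$.

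We next show that regularity at a single point removes the violation. That point need not be known. If it is a global minimizer, the result is a feasible and nearly globally optimal solution.

\begin{theorem}\label{thm:exact}
Let $\varepsilon\in(0,1/2]$ and $\sigma\in(0,1]$. Assume that \eqref{eq:bmi} has a feasible point $x^*$ with $|x^*|\leq1/2$ and $s(x^*)\geq\sigma\|P\|_{\rm G}$. Then a point $\hat x$ with
\[
|\hat x|\leq1,\qquad P(\hat x)\prec0,\qquad c^\top\hat x\leq c^\top x^*+\varepsilon|c|
\]
can be found in the expected time \eqref{eq:time}, with $\varepsilon$ replaced by $\varepsilon\sigma^2/8$.
\end{theorem}
\begin{proof}
The argument is given in the Appendix.
\end{proof}

In control, BMIs are usually written in terms of matrix unknowns, and the result can then be stated without the Gram norm. Call $Y$ a \emph{variable matrix} if each entry is zero or a coordinate of $x$, and no coordinate occurs twice in $Y$. This covers full and decentralized gains, and symmetric unknowns written as $Y+Y^\top$.

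\begin{theorem}\label{thm:control}
Fix $J$, and let $P(x)=F_0+\sum_{l=1}^J(E_l+E_l^\top)$. Assume that each $E_l$ has the form $A_lY_lB_l$ or $A_lY_lB_lZ_lD_l$, where $Y_l,Z_l$ are variable matrices and $F_0,A_l,B_l,D_l$ are constant matrices of spectral norm at most one. Let $\varepsilon\in(0,1/2]$. In the expected time \eqref{eq:time}, one can either certify that \eqref{eq:bmi} is infeasible, or find $\hat x$ in the unit ball with $P(\hat x)\preceq\varepsilon I$ whose cost exceeds the global optimum by at most $\varepsilon|c|$.
\end{theorem}
\begin{proof}
The argument is given in the Appendix.
\end{proof}

\section{Conclusions}
At fixed accuracy, BMI problems on a ball can be solved globally by one convex relaxation of subexponential size. No initial point is needed, and the order of the matrix inequality enters the exponent only through its logarithm. The results are asymptotic: the powers of $1/\varepsilon$ have not been optimized and are too large for computation. We do not know whether the exponent $2/3$ can be lowered to $1/2$, or whether the Gram norm can be replaced by a smaller norm such as the pencil norm.

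\section*{Appendix}
Fix $k\geq1$ and $d\geq3$, put $\kappa=64k$, and let $\tau$ be an integer with
\begin{equation}\label{eq:tau}
\tau\leq N,\qquad \beta:=2\kappa^2d^{2/3}/\tau\leq1 .
\end{equation}
For the analysis, continue Step~1 of the rounding up to time $2N$. Each $\Lc_i$ is a moment functional of order at least $3N-i\geq N\geq20k$. We write $g\leq_{\rm s}h$ if $h-g$ is a sum of squares. For polynomials in $z$, this identity is only required on the sphere. All sums of squares used below have degree at most $20k$, so $g\leq_{\rm s}h$ implies $\Lc_i(g)\leq\Lc_i(h)$. The Cauchy--Schwarz inequality holds for each $\Lc_i$.

Suppose $i+\tau\leq2N$. Let $\omega$ denote the $\tau$ sign vectors drawn after time $i$, and let $\ell_\omega$ be the product of their weights. For polynomials $h_\omega$ of degree at most $20k$, the definition of the procedure gives
\begin{equation}\label{eq:tower}
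\E\big[\Lc_{i+\tau}(h_\omega)\mid e_1,\dots,e_i\big]=\Lc_i\Big(\sum_\omega\ell_\omega h_\omega\Big).
\end{equation}
Sequences of probability zero contribute nothing to the right side, by Cauchy--Schwarz, since $\ell_\omega$ is a square. The same formula holds for a single step. In particular, $\Lc_i(h)$ is a martingale for fixed $h$. Finally, direct expansion shows that for $|z|=1$,
\begin{equation}\label{eq:weights}
\sum_e\ell_e(z)\,e=z,\qquad\sum_e\ell_e(z)\,(e-z)(e-z)^\top=\operatorname{diag}(1-z_1^2,\dots,1-z_d^2).
\end{equation}

The first lemma shows that, at the random time $t$, the covariance is small and changes slowly.

\begin{lemma}\label{lm:stable}
Both $\E\|H_t\|_F^2$ and $\E\|H_{t+\tau}\|_F^2$ are at most $2/N$. Moreover,
\[
\E|\mu_{t+\tau}-\mu_t|\leq\sqrt{\tau/N},\qquad\E\|H_{t+\tau}-H_t\|_1\leq\tfrac72\sqrt{\tau\ln(d)/N}.
\]
\end{lemma}
\begin{proof}
Let $\Delta_i=\mu_{i+1}-\mu_i$. The martingale $\mu_i$ stays in the unit ball, so $\sum_{i<2N}\E|\Delta_i|^2\leq1$. Averaging over $t$ gives $\E|\mu_{t+\tau}-\mu_t|^2\leq\tau/N$.

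Conditionally on $e_1,\dots,e_i$, equations \eqref{eq:tower} and \eqref{eq:weights} give $\E\,\Delta_ie_{i+1}^\top=H_i$ and $\E\,e_{i+1}e_{i+1}^\top\preceq I+X_i\preceq2I$. Under the same conditioning,
\[
\|H_i\|_F^2=\E\,\Delta_i^\top H_ie_{i+1}\leq(\E|\Delta_i|^2)^{1/2}\sqrt2\,\|H_i\|_F .
\]
Thus $\sum_{i<2N}\E\|H_i\|_F^2\leq2$, which proves the first claim.

The matrices $X_i$ form a martingale of positive semidefinite matrices of trace one. Their entropies $S_i=-\tr(X_i\ln X_i)$ lie in $[0,\ln d]$. We use the quantum Pinsker inequality $\tr\big(X'(\ln X'-\ln X)\big)\geq\frac12\|X'-X\|_1^2$, valid for such matrices. With the martingale property, it gives
\[
\E(S_i-S_{i+\tau})\geq\tfrac12\E\|X_{i+\tau}-X_i\|_1^2 .
\]
The left sides for $0\leq i<N$ sum to at most $\tau\ln d$. Hence $\E\|X_{t+\tau}-X_t\|_1\leq\sqrt{2\tau\ln(d)/N}$. It remains to use $\|H_{t+\tau}-H_t\|_1\leq\|X_{t+\tau}-X_t\|_1+2|\mu_{t+\tau}-\mu_t|$ and $\ln d\geq1$.
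\end{proof}

Now fix $M$ with $\|M\|\leq1$. We extend $f_M$ off the sphere so that it stays bounded on the ball of radius two. Define
\[
\chi(\rho)=\frac{4-\rho}{3},\qquad f(v)=f_M(v)\,\chi(|v|^2)^{3k},\qquad\Psi(v)=1+\big(|v|^2/4\big)^{10k}.
\]
Then $f=f_M$ on the sphere. For $\rho\geq0$ and $\theta=\max\{1,\rho/4\}$, we have
\begin{equation}\label{eq:cutoff}
\rho\leq4\theta,\qquad|\chi(\rho)|\leq\tfrac43\theta,\qquad\rho\,|\chi(\rho)|^3\leq\theta^5 .
\end{equation}
The last bound follows from $a(1-a)^3\leq27/256$ on $[0,1]$, with $a=\rho/4$ if $\rho\leq4$ and $a=4/\rho$ otherwise.

The next lemma is the place where the bound on the Gram matrix saves powers of $d$.

\begin{lemma}\label{lm:deriv}
For $0\leq j\leq8k$ and unit vectors $u,u'$,
\[
\|D^jf(v)\|_F^2\leq_{\rm s}\kappa^{2j}d^{\lfloor j/2\rfloor}\Psi(v),\qquad\big(u^\top D^2f(v)\,u'\big)^2\leq_{\rm s}\kappa^4\Psi(v).
\]
\end{lemma}
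\begin{proof}
The vector $v$ occupies $2k$ slots in $f_M$ and two slots in each factor $\chi(v^\top v)$. By the product rule, $D^jf$ is a sum of at most $(8k)^j$ terms, one for each assignment of the derivatives to distinct slots. Consider a term in which $a$ slots of $f_M$ are differentiated, $b_1$ factors $\chi$ are differentiated once, and $b_2$ twice, so that $j=a+b_1+2b_2$. Up to sign and the order of indices, it equals
\[
\chi^{3k-b_1-b_2}\;M_v\otimes(v/3)^{\otimes b_1}\otimes(I/3)^{\otimes b_2},
\]
where the matrix $M_v$ is obtained from $M$ by inserting $v$ into the other $2k-a$ slots.

One side of $M_v$ has dimension at most $d^{\lfloor a/2\rfloor}$. After transposing if necessary, this side indexes the columns. The squared norm of each column is $\leq_{\rm s}|v|^{2(2k-a)}$, by Lagrange's identity and $M^\top M\preceq I$. Also $\|I\|_F^2=d$. With $\rho=|v|^2$, the squared norm of the term is therefore
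\[
\leq_{\rm s}d^{\lfloor j/2\rfloor}\psi(\rho),\qquad\psi(\rho)=\rho^{2k-a+b_1}\chi(\rho)^{6k-2b_1-2b_2}.
\]

Let $q=\max\{2k-j,0\}$. We can extract $(\rho|\chi|^3)^q$ from $\psi$, and $8k-j-4q\leq3j$ factors $\rho$ or $|\chi|$ remain. By \eqref{eq:cutoff},
\[
\psi(\rho)\leq4^{3j}\theta^{8k-j+q}\leq8^{2j}\big(1+(\rho/4)^{10k}\big)\qquad\text{for all }\rho\geq0 .
\]
A univariate polynomial that is nonnegative on $[0,\infty)$ has the form $\sigma_0+\rho\sigma_1$ with $\sigma_0,\sigma_1$ sums of squares. Hence $\psi(|v|^2)\leq_{\rm s}8^{2j}\Psi(v)$. The first claim follows from $\|\sum_{l=1}^pT_l\|_F^2\leq_{\rm s}p\sum_l\|T_l\|_F^2$ with $p\leq(8k)^j$. For the second claim, insert $u$ and $u'$ into the two differentiated slots. The same argument applies, and no power of $d$ appears.
\end{proof}

In the next two lemmas we condition on $t$ and $e_1,\dots,e_t$, write $\mu=\mu_t$ and $H=H_t$, and assume that
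\begin{equation}\label{eq:good}
\|H\|_F\leq1/(20k).
\end{equation}
Let $g$ be a centered Gaussian vector with covariance $H$, and define
\[
v_s=(1-s)\mu+sz+\sqrt{1-s^2}\,g,\qquad F(z)=\int_0^1\E_g\nabla f(v_s)\,ds .
\]
The vector field $F$ is a polynomial of degree less than $8k$. Differentiating $\E_gf(v_s)$ in $s$ and integrating by parts in $g$ gives $(z-\mu)^\top\E_g\nabla f(v_s)-s\langle H,\E_gD^2f(v_s)\rangle$. Integration over $s$ yields Stein's identity
\begin{equation}\label{eq:stein}
f(z)-\E_gf(\mu+g)=(z-\mu)^\top F(z)-\langle H,DF(z)\rangle .
\end{equation}

\begin{lemma}\label{lm:field}
Assume \eqref{eq:good}. Every moment functional $\Lc'$ of order at least $10k$ satisfies
\[
\Lc'\big(\|D^jF\|_F^2\big)\leq3\kappa^{2j+2}d^{\lceil j/2\rceil}\quad(j\geq0),\qquad|\Lc'(F)|\leq2\kappa,\qquad\|\Lc'(DF)\|\leq2\kappa^2 .
\]
\end{lemma}
\begin{proof}
On the sphere,
\[
1-|(1-s)\mu+sz|^2=(1-s)(1-|\mu|^2)+s(1-s)|z-\mu|^2 .
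\]
Thus $|v_s|^2\leq_{\rm s}2+2|g|^2$ for every fixed $g$. This inequality can be raised to the power $p=10k$, since both sides are sums of squares. Using $\tr H\leq1$, condition \eqref{eq:good}, and $-\ln(1-a)\leq a+a^2$ on $[0,1/2]$, we obtain
\[
\E\Big(\frac{1+|g|^2}{2}\Big)^p\leq\E\exp\frac{p(|g|^2-1)}{2}=\frac{\exp(-p/2)}{\det(I-pH)^{1/2}}\leq\exp\frac{p^2\|H\|_F^2}{2}\leq2 .
\]
Therefore
\begin{equation}\label{eq:psi}
\E_g\Lc'(\Psi(v_s))\leq3\qquad(0\leq s\leq1).
\end{equation}
Now $D^jF=\int_0^1s^j\,\E_gD^{j+1}f(v_s)\,ds$, and $T\mapsto\Lc'(\|T\|_F^2)$ is a convex quadratic form. Jensen's inequality, Lemma~\ref{lm:deriv}, and \eqref{eq:psi} prove the first bound. They also give $\Lc'((u^\top DF\,u')^2)\leq3\kappa^4$ for unit vectors $u,u'$. The other two bounds follow by Cauchy--Schwarz.
\end{proof}

The following lemma is the key step. It shows that $F$ is nearly affine after $\tau$ further reweightings.

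\begin{lemma}\label{lm:affine}
Assume \eqref{eq:good}. There are a vector $b$ and a matrix $A$, which depend on $\omega=(e_{t+1},\dots,e_{t+\tau})$ but not on $z$, such that
\[
\E_\omega\Lc_{t+\tau}\big(|F(z)-b-Az|^2\big)\leq6\kappa^2\beta^2,\qquad\E_\omega\Lc_{t+\tau}\big(\|A-DF(z)\|_F^2\big)\leq3\kappa^2\tau .
\]
\end{lemma}
\begin{proof}
Write $\omega=(\omega_1,\dots,\omega_\tau)$. A polynomial $h(w)$ of degree at most $\tau$ has a unique polar form. This is the symmetric function of $\tau$ vector arguments that is affine in each argument and equals $h(w)$ at $(w,\dots,w)$. Let $\mathcal U[h]$ be its value at $\omega$. The map $\mathcal U$ is linear. By uniqueness, for every symmetric $j$-linear map $T$ and every $z$,
\[
\mathcal U\big[T(w-z,\dots,w-z)\big]=U_j(T):=\binom{\tau}{j}^{-1}\sum_{i_1<\dots<i_j}T(\omega_{i_1}-z,\dots,\omega_{i_j}-z).
\]
Define $A=\mathcal U[DF(w)]$ and $b=\mathcal U[F(w)-DF(w)w]$. Then $b+Az=\mathcal U[F(w)-DF(w)(w-z)]$. Taylor expansion about $w=z$ gives
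\begin{equation}\label{eq:taylor}
F(z)-b-Az=\sum_{j\geq2}\frac{j-1}{j!}\,U_j\big(D^jF(z)\big),\qquad A-DF(z)=\sum_{j\geq1}\frac1{j!}\,U_j\big(D^j(DF)(z)\big).
\end{equation}
Note that the term $j=1$ cancels in the first sum.

Fix $z$ on the sphere. Under the probabilities $\ell_\omega(z)$, the vectors $\omega_i-z$ are independent and centered, with the diagonal covariance in \eqref{eq:weights}. Terms with different index sets are therefore orthogonal. In particular, the summands in \eqref{eq:taylor} are orthogonal, and
\[
\sum_\omega\ell_\omega\|U_j(T)\|_F^2=\binom{\tau}{j}^{-1}\sum_{a_1,\dots,a_j}\|T_{a_1\dots a_j}\|_F^2\prod_{l=1}^j(1-z_{a_l}^2)\ \leq_{\rm s}\ j!\,(2/\tau)^j\,\|T\|_F^2 .
\]
Here $T$ is either of the polynomial tensors in \eqref{eq:taylor}. The last step uses $\tau\geq2j$ and the fact that $z_a^2$ and $1-z_a^2$ are sums of squares on the sphere. The equalities are polynomial identities on the sphere, so $\Lc_t$ respects them.

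We now apply \eqref{eq:tower} and Lemma~\ref{lm:field} with $\Lc'=\Lc_t$. The exponent $2/3$ comes from the inequality $\lceil j/2\rceil\leq2j/3$, which holds for all $j\geq2$. The first expectation in the lemma is at most
\[
\sum_{j\geq2}\frac{(j-1)^2}{j!}\Big(\frac2\tau\Big)^j3\kappa^{2j+2}d^{2j/3}=3\kappa^2\sum_{j\geq2}\frac{(j-1)^2}{j!}\beta^j\leq6\kappa^2\beta^2 .
\]
The second is at most
\[
\sum_{j\geq1}\frac1{j!}\Big(\frac2\tau\Big)^j3\kappa^{2j+4}d^{2(j+1)/3}\leq6\kappa^4d^{2/3}\beta=3\kappa^2\beta^2\tau\leq3\kappa^2\tau .\qedhere
\]
\end{proof}

The last lemma replaces the matrix inequality by one bounded form, whose degree is logarithmic in $m$. Assume $\|P\|_{\rm G}=1$ and take $d=n+2$. Let $\Gamma$ be a Gram matrix of norm one, padded with zeros for the slack variable, and put $Q(z)=(z\otimes I_m)^\top\Gamma(z\otimes I_m)$. Then $Q(z)=P(x)/2$ when $z=(1,x,x_{n+1})/\sqrt2$.

\begin{lemma}\label{lm:test}
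Let $\delta\in(0,1/2]$, $q=\lceil3\delta^{-1}\ln(m/\delta)\rceil$, and $k=\lceil144q/\delta^2\rceil$. There is a matrix $0\preceq M\preceq I$ on $(\R^d)^{\otimes k}$ such that:
\begin{enumerate}
\item $f_M(z)\geq1/4$ for every unit vector $z$ with $\lambda_{\max}(Q(z))\geq\delta$;
\item $\Lc(f_M)\leq\delta$ for every feasible solution $\Lc$ of \eqref{eq:relax} with $r\geq10k$.
\end{enumerate}
\end{lemma}
\begin{proof}
On $(\R^d)^{\otimes k}\otimes\R^m$, let $\Gamma_j$ act as $\Gamma$ on the $j$-th factor and on $\R^m$. Put $S=k^{-1}\sum_j\Gamma_j$, so that $\|S\|\leq1$. Let $\Pi$ be the spectral projector of $S$ for the eigenvalues at least $\delta/2$. For a unit vector $u\in\R^m$, put $\Pi_u=(I\otimes u)^\top\Pi(I\otimes u)$. The sum $T$ of $\Pi_u$ over an orthonormal basis does not depend on the basis. Define $M=I-(I+T)^{-1}$. Since $0\preceq\Pi_u\preceq I$, $\Pi_u\preceq T$, and inversion reverses the semidefinite order,
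\[
\tfrac12\Pi_u\preceq M\preceq T\qquad\text{for every unit }u .
\]

\emph{Part 1.} Let $Q(z)u=\lambda u$ with $\lambda\geq\delta$ and $|u|=1$, and put $\psi=z^{\otimes k}\otimes u$. Then $\Gamma_j\psi=\lambda\psi+\psi_j$, where $|\psi_j|\leq1$. The vector $\psi_j$ is orthogonal to $z$ in the $j$-th factor and equals $z$ in the other $k-1$ factors. These vectors are mutually orthogonal, so $|(S-\lambda I)\psi|^2\leq1/k$. Hence $|(I-\Pi)\psi|^2\leq4/(k\delta^2)\leq1/2$, and $f_M(z)\geq\frac12|\Pi\psi|^2\geq\frac14$.

\emph{Part 2.} Fix a unit vector $u$, and now regard $z$ as an indeterminate. For vector polynomials, write $[w,w']=\Lc(w^\top w')$ and $\|w\|_\Lc=[w,w]^{1/2}$. Let $\mathcal V$ be the span of
\[
w_i=(I+S)^i(z^{\otimes k}\otimes u),\qquad0\leq i\leq q .
\]
Let $\pi_j$ act as $I-zz^\top$ on the $j$-th factor. For $B\subseteq\{1,\dots,k\}$, put $\pi_B=\prod_{j\in B}\pi_j\prod_{j\notin B}(I-\pi_j)$. On the sphere, the $\pi_B$ are mutually orthogonal projectors with sum $I$. Every $w\in\mathcal V$ is a sum of terms in which all but at most $q$ of the $k$ factors equal $z$. Thus $\pi_Bw=0$ on the sphere when $|B|>q$, and there
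\[
q|w|^2-\sum_j|\pi_jw|^2=\sum_{|B|\leq q}(q-|B|)\,|\pi_Bw|^2 .
\]
Consequently $\sum_j\|\pi_jw\|_\Lc^2\leq q\|w\|_\Lc^2$.

The vector $w'=(I-\pi_j)w$ equals $z$ in the $j$-th factor. Hence $w'^\top\Gamma_jw'$ is a sum of terms $a^\top Q(z)a$ with $\deg a\leq k+1$, and \eqref{eq:relax} gives $[w',\Gamma_jw']\leq0$. Expanding $w=w'+\pi_jw$ yields $[w,\Gamma_jw]\leq3\|w\|_\Lc\|\pi_jw\|_\Lc$. Averaging over $j$,
\[
[w,Sw]\leq3\sqrt{q/k}\,\|w\|_\Lc^2\leq\tfrac\delta4\|w\|_\Lc^2\qquad(w\in\mathcal V).
\]
The form $[\,\cdot\,,(I+S)\,\cdot\,]$ is positive semidefinite. For $i<q$, Cauchy--Schwarz for this form gives
\[
\|w_{i+1}\|_\Lc^2=[w_{i+1},(I+S)w_i]\leq(1+\delta/4)\,\|w_{i+1}\|_\Lc\|w_i\|_\Lc .
\]
Since $\|w_0\|_\Lc=1$ and $\Pi\preceq(1+\delta/2)^{-2q}(I+S)^{2q}$, it follows that
\[
\Lc(f_{\Pi_u})\leq\Big(\frac{1+\delta/4}{1+\delta/2}\Big)^{2q}\leq\exp(-q\delta/3)\leq\frac\delta m .
\]
Summing over an orthonormal basis and using $M\preceq T$ proves the claim.
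\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
Take $\tau=\lceil24\kappa^3d^{2/3}/\varepsilon\rceil$. Then $3\kappa\beta\leq\varepsilon/4$, and \eqref{eq:tau} holds if $C_1$ is large. The rounding does not depend on $M$. By duality of the trace and spectral norms, it therefore suffices to prove $|\Lc(f_M)-\E f_M(\hat z)|\leq\varepsilon$ for each symmetric $M$ with $\|M\|\leq1$. Note that $\Lc(f_M)=\E\,\Lc_t(f_M)$.

By Lemma~\ref{lm:stable}, condition \eqref{eq:good} fails with probability at most $800k^2/N$. Since $|\Lc_t(f_M)|\leq1$ and $|f_M(\hat z)|\leq1$, this event contributes an error of at most $\kappa^2/N$. All remaining expectations are restricted to the event \eqref{eq:good}.

We first compare $\Lc_t(f)$ with $\E_gf(\mu+g)$. Denote quantities at time $t+\tau$ by a prime, and let $W=F-b-Az$ as in Lemma~\ref{lm:affine}. Since $\Lc'\big((z-\mu')^\top(b+Az)\big)=\langle H',A\rangle$, applying $\Lc'$ to \eqref{eq:stein} gives
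\begin{align*}
\Lc'(f)-\E_gf(\mu+g)={}&(\mu'-\mu)^\top\Lc'(F)+\langle H'-H,\Lc'(DF)\rangle\\
&+\Lc'\big((z-\mu')^\top W\big)+\langle H',\Lc'(A-DF)\rangle .
\end{align*}
We use Lemmas~\ref{lm:stable}, \ref{lm:field}, and \ref{lm:affine}, together with Cauchy--Schwarz and $\Lc'(|z-\mu'|^2)\leq1$. The expected absolute values of the four terms are at most
\[
2\kappa\sqrt{\tau/N},\qquad7\kappa^2\sqrt{\tau\ln(d)/N},\qquad3\kappa\beta,\qquad\sqrt{2/N}\,\sqrt{3\kappa^2\tau},
\]
respectively. Their sum is at most $8\kappa^2\sqrt{\tau\ln(d)/N}+3\kappa\beta$. Moreover, $\E_\omega\Lc'(f)=\Lc_t(f)=\Lc_t(f_M)$.

We next normalize $v=\mu+g$. With $\rho=|v|^2$ and $h(\rho)=\rho\chi(\rho)^3$, we have $f(v)=f_M(\hat z)h(\rho)^k$. Here $h(1)=1$, and \eqref{eq:cutoff} gives $|h|\leq\theta^5$ and $|h'|=\frac43\chi^2|1-\rho|\leq10\theta^3$. By the mean value theorem,
\[
|f(v)-f_M(\hat z)|\leq10k\,\theta^{5k}|\rho-1| .
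\]
Equation \eqref{eq:psi} with $s=0$ gives $\E_g\theta^{10k}\leq3$. Since $\E_g\rho=1$, we also have
\begin{equation}\label{eq:radius}
\E_g(\rho-1)^2=4\mu^\top H\mu+2\|H\|_F^2\leq6\|H\|_F,
\end{equation}
and this holds even without \eqref{eq:good}. By Cauchy--Schwarz and Lemma~\ref{lm:stable}, normalization costs at most $10k\sqrt{18}\,(2/N)^{1/4}\leq\kappa N^{-1/4}$.

The total error is therefore at most
\[
\frac{\kappa^2}{N}+8\kappa^2\sqrt{\frac{\tau\ln d}{N}}+3\kappa\beta+\frac{\kappa}{N^{1/4}} .
\]
Each term is at most $\varepsilon/4$ when $N\geq C_1k^7\varepsilon^{-4}d^{2/3}\ln d$ and $C_1$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Scale so that $\|P\|_{\rm G}=1$ and $|c|=1$. If $c=0$, the claim on the cost is trivial and the rest of the argument is unchanged. Put $\delta=\varepsilon/100$, and take $k=O(\varepsilon^{-3}\ln(m/\varepsilon))$ and $M$ from Lemma~\ref{lm:test}. For large $C_2$, Theorem~\ref{thm:moments} applies with accuracy $\delta$. Thus $\E f_M(\hat z)\leq2\delta$. By Markov's inequality, $\lambda_{\max}(Q(\hat z))\geq\delta$ has probability at most $8\delta$.

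Let $\Delta=\big||v|^2-1\big|$. By \eqref{eq:radius} and Lemma~\ref{lm:stable}, $\E\Delta^2\leq6\sqrt{2/N}\leq\delta^3$. Hence $\E\Delta\leq\delta$, and $\Delta>\delta$ has probability at most $\delta$. Also $|x'|-1\leq(|x'|^2-1)/2\leq\Delta$, so $|\hat x-x'|\leq\Delta$. Outside an event of probability at most $9\delta$, we therefore have
\[
P(x')=2|v|^2Q(\hat z)\preceq3\delta I,\qquad\|P(\hat x)-P(x')\|\leq\Delta\,\big(|(1,\hat x)|+|(1,x')|\big)\leq3\delta .
\]
This gives $P(\hat x)\preceq\varepsilon I$.

Let $\gamma=\Lc(c^\top x)\in[-1,1]$. The martingale property gives $\E\,c^\top x'=\gamma$, so $\E\,c^\top\hat x\leq\gamma+\delta$. Markov's inequality for the nonnegative variable $1+c^\top\hat x$ shows that
\[
\Pr\big(c^\top\hat x\leq\gamma+\varepsilon\big)\geq\frac{\varepsilon-\delta}{1+\gamma+\varepsilon}\geq\frac\varepsilon3 .
\]
Both conclusions hold with probability at least $\varepsilon/3-9\delta\geq\varepsilon/5$.
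\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Scale so that $\|P\|_{\rm G}=1$. Put $\varepsilon'=\varepsilon\sigma^2/8$ and $a=\varepsilon\sigma/2$. Let $b$ attain the maximum in the definition of $s(x^*)$. Since $\|\sum_{i,j}b_ib_jL_{ij}\|\leq1$,
\[
P(x^*+ab)\preceq(-a\sigma+a^2)I\preceq-2\varepsilon'I,\qquad|x^*+ab|\leq1 .
\]
Thus $x^*+ab$ is feasible for the tightened constraint $P'=P+2\varepsilon'I\preceq0$. Its Gram norm satisfies $\|P'\|_{\rm G}\leq1+2\varepsilon'<2$. Apply Theorem~\ref{thm:main} with accuracy $\varepsilon'$ to an optimal solution of the relaxation for $P'$. We obtain $P'(\hat x)\prec2\varepsilon'I$, that is, $P(\hat x)\prec0$. Moreover, $c^\top\hat x\leq c^\top x^*+(a+\varepsilon')|c|\leq c^\top x^*+\varepsilon|c|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:control}]
Implied constants may depend on $J$. For a product term $E=AYBZD$ and $u\in\R^m$,
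\[
u^\top Eu=\big\langle Y\otimes Du,\ (A^\top u)\otimes BZ\big\rangle,
\]
where both sides of the inner product are viewed as tensors with three indices. The linear maps that send $x\otimes u$ to these two tensors are contractions. Hence $\|E+E^\top\|_{\rm G}\leq2$. For a linear term $E=AYB$ in which $Y$ has $h$ columns, the map $x\otimes u\mapsto AYBu$ has norm at most $\sqrt h$. Hence $\|E+E^\top\|_{\rm G}\leq2\sqrt h$. It remains to remove the linear terms with many columns.

Consider such a term $AYB$. After deleting zero rows and columns, $Y$ has at most $n$ of each. Let $h$ be the smaller of $\lceil\varepsilon^{-2}\rceil$ and the number of columns. Introduce new variable matrices $U$ and $V$ with $h$ columns, replace the term by $AUV^\top B$, and impose
\begin{equation}\label{eq:aux}
V^\top V=I,\qquad U=YV,\qquad Y^\top Y\preceq\varepsilon^2I+VV^\top .
\end{equation}
An equation $R=0$ is written as $\left[\begin{smallmatrix}0&R\\R^\top&0\end{smallmatrix}\right]\preceq0$, whose violation is $\|R\|$. Do this for every linear term, subtract $2J\varepsilon I$ from the main constraint, and add the constraint $|x|^2\leq1$.

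Every feasible $x$ of \eqref{eq:bmi} extends to a feasible point of the new problem. Indeed, let $V$ consist of $h$ leading right singular vectors of $Y$. Since $\|Y\|_F\leq1$, the other singular values are at most $\varepsilon$. Thus \eqref{eq:aux} holds and $\|Y-UV^\top\|\leq\varepsilon$. The extended point has $O(n/\varepsilon^2)$ coordinates and norm $O(1/\varepsilon)$. After this ball is scaled to unit radius, the new block diagonal BMI has order $O(m+n)$ and Gram norm $O(\varepsilon^{-3})$.

Apply Theorem~\ref{thm:main} with accuracy equal to a small multiple of $\varepsilon^5$. If the relaxation is infeasible, so is \eqref{eq:bmi}. Otherwise we obtain a point that violates each block by at most $\varepsilon^2$, and whose cost exceeds the optimum of \eqref{eq:bmi} by at most $\varepsilon|c|$. At this point, $R=I-VV^\top$ satisfies $\|R\|\leq1$ and $\|V^\top R\|\leq2\varepsilon^2$. The last constraint in \eqref{eq:aux} then gives $\|YR\|^2\leq2\varepsilon^2+4\varepsilon^4$. Hence
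\[
\|Y-UV^\top\|\leq\|YR\|+\|YV-U\|\,\|V\|=O(\varepsilon),
\]
so that $P(x)\preceq O(\varepsilon)I$. Projecting $x$ onto the unit ball moves it by at most $\varepsilon^2$. This changes $P$ by $O(\varepsilon^2)$ and the cost by at most $\varepsilon^2|c|$. Dividing $\varepsilon$ by a constant at the outset completes the proof.
\end{proof}

\end{document}
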